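# A short proof of the communication barrier theorem for general annealing paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) passes samples from a reference distribution to a target along a path of intermediate distributions. Syed, Romaniello, Campbell and Bouchard-Côté (2021) proved that, for a general path, the round trip rate of non-reversible PT tends to $(2+2\Lambda)^{-1}$ as the schedule is refined, where $\Lambda$ is the global communication barrier of the path. Their proof combines a third-order expansion, the earlier theory of linear paths, and a perturbation analysis of spline approximations. This paper obtains the whole theorem from dominated convergence. We write the rejection rate and the secant barrier as two integrals with a common integrable bound and a common pointwise limit. The argument uses no earlier result on communication barriers. It also needs weaker hypotheses: the conditions on second derivatives disappear, and a second moment replaces the third.

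## 1. Introduction

Markov chain Monte Carlo samplers often mix slowly when the target has separated modes. Parallel tempering (Geyer, 1991) addresses this by running chains at several points of a path $\pi_t$, $t\in[0,1]$, between an easy reference $\pi_0$ and the target $\pi_1$. Neighbouring chains exchange states, and the rate at which these exchanges are rejected determines how well the two ends communicate.

The main theorem of Syed et al. (2021, Theorem 2) describes this communication when the chains are closely spaced. The round trip rate is asymptotically determined by a sum of barriers along secants of the path, and that sum converges to the integral of an explicit instantaneous rejection rate. This result is the basis for their method of optimizing the path.

The original proof has two stages. The first compares rejection rates with secant barriers. It uses a formula of Predescu et al. (2004), a third-order Taylor expansion, a smoothness theorem for linear paths, and the error bound for the midpoint rule. The second compares the path with its linear spline. It estimates the change in normalizing constants, expectations and derivatives, which calls for an exponential moment of the second derivative of the log-density.

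In this work, we replace both stages by one limit that applies to rejection rates and secant barriers alike. It rests on two observations. First, the fundamental theorem of calculus gives a single integrable function lying above every unnormalized density on the path, and therefore above every unnormalized density on every secant. Second, the rejection rate is exactly an integral along the secant, of nearly the same form as the secant barrier. The complete proof is in Appendices A–C.

**Literature review.** For linear paths, the expansion of the rejection rate goes back to Predescu et al. (2004), and the communication barrier and limiting round trip rate are due to Syed et al. (2019). The theorem for general paths, including the secant barrier and the formula for the instantaneous rate, is due to Syed et al. (2021); see also the thesis of Syed (2022).

The closest later result we know is Theorem 2 of Zhang et al. (2025). It gives the limiting round trip rate for a wider class of swap moves by expanding the acceptance probability. It has its own regularity assumptions, takes schedules of mesh $O(1/N)$, and does not concern secant barriers. That paper also records the known expression of the rejection rate as a total variation distance, which we rederive and use. Biron-Lattes et al. (2023, Proposition 4.13) prove an analogous limit for simulated tempering on linear paths, under assumptions that include a second moment. For sequential Monte Carlo, Syed et al. (2024, Assumption 6) impose integrability of a supremum over the path as a hypothesis.

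Our tools are classical. On a linear path, it is standard to dominate the densities by the sum of the two endpoint densities, and Lemma 1 is a substitute for that bound. The passage from local to global is the usual argument that the length of a curve is the integral of its speed.

## 2. Background

We use the notation of Syed et al. (2021). On a state space $\mathcal X$ with a $\sigma$-finite measure $\mathrm dx$, let

$$
\pi_t(x)=\frac{e^{W_t(x)}}{Z_t},\qquad Z_t=\int e^{W_t(x)}\,\mathrm dx\in(0,\infty),\qquad t\in[0,1],
$$

where each $W_t$ is real-valued and measurable. This family is an *annealing path* if $t\mapsto\pi_t(x)$ is continuous for each $x$. A *schedule* $\mathcal T_N$ is a sequence $0=t_0\le\dots\le t_N=1$, with mesh $\|\mathcal T_N\|=\max_n(t_{n+1}-t_n)$. Integrals without limits are over $\mathcal X$ or $\mathcal X^2$, and $\dot W_t$ denotes $\mathrm dW_t/\mathrm dt$.

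**Communication.** A swap between the chains at $t$ and $t'$ has log acceptance ratio

$$
A_{t,t'}(x,y)=\big(W_{t'}(x)-W_t(x)\big)-\big(W_{t'}(y)-W_t(y)\big).
$$

At stationarity, its *rejection rate* is

$$
r(t,t')=1-\iint \min\{1,e^{A_{t,t'}(x,y)}\}\,\pi_t(x)\pi_{t'}(y)\,\mathrm dx\,\mathrm dy. \tag{1}
$$

**Round trips.** The theorem concerns the quantity

$$
\tau(\mathcal T_N)=\left(2+2\sum_{n=0}^{N-1}\frac{r(t_n,t_{n+1})}{1-r(t_n,t_{n+1})}\right)^{-1}. \tag{2}
$$

Under stationarity and efficient local exploration, this is the round trip rate of non-reversible PT (Syed et al., 2019, Corollary 1). As in the original theorem, (2) is the starting point, and its interpretation plays no part in the proof.

**Secants.** The secant from $t$ to $t'$ consists of the densities $q_s/z_s$, $s\in[0,1]$, where

$$
q_s=e^{(1-s)W_t+sW_{t'}},\qquad z_s=\int q_s.
$$

The dependence on $t,t'$ is left implicit. The *secant barrier* is

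$$
\Lambda(t,t')=\frac12\int_0^1\!\!\iint |A_{t,t'}(x,y)|\,\frac{q_s(x)\,q_s(y)}{z_s^2}\,\mathrm dx\,\mathrm dy\,\mathrm ds, \tag{3}
$$

and we set $\Lambda(\mathcal T_N)=\sum_{n=0}^{N-1}\Lambda(t_n,t_{n+1})$.

## 3. General annealing paths

### 3.1. Assumptions

One condition suffices for all of our results.

**Assumption 1.** There is a measurable $V:\mathcal X\to[1,\infty)$ such that

$$
|W_t(x)-W_{t'}(x)|\le V(x)\,|t-t'|\quad\text{for all }x,t,t',\qquad M:=\sup_{t}\mathbb E_{\pi_t}[V^2]<\infty.
$$

Syed et al. (2021) consider annealing paths with $W_t(x)$ piecewise twice continuously differentiable in $t$. They require $|\dot W_t|\le V_1$, $|\ddot W_t|\le V_2$ and, for some $\epsilon>0$,

$$
\sup_t\mathbb E_{\pi_t}[V_1^3]<\infty,\qquad \sup_t\mathbb E_{\pi_t}\big[(1+V_1)e^{\epsilon V_2}\big]<\infty. \tag{4}
$$

These hypotheses imply Assumption 1 with $V=\max\{1,V_1\}$, by the mean value theorem on each piece. (If "piecewise" is read as allowing jumps in $W_t=\log\pi_t+\log Z_t$, continuity of $\pi_t(x)$ makes them the same for all $x$. Subtracting a step function of $t$ removes them and leaves (1)–(3) unchanged.)

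Assumption 1 is strictly weaker. Let $\pi_0$ be the Student density with five degrees of freedom, and put $W_t(x)=\log\pi_0(x)-t^2x^2$. Since $\pi_t\le\pi_0/Z_1$, Assumption 1 holds with $V=1+2x^2$. Any admissible $V_1,V_2$ are at least $2x^2$, so both conditions in (4) fail at $t=0$.

Call $u\in[0,1]$ *regular* if $\dot W_u(x)$ exists for almost every $x$. Lipschitz functions are differentiable almost everywhere, so by Fubini's theorem almost every $u$ is regular. For regular $u$, define

$$
\lambda(u)=\frac12\,\mathbb E\big|\dot W_u(X)-\dot W_u(X')\big|,\qquad X,X'\overset{\text{i.i.d.}}{\sim}\pi_u. \tag{5}
$$

### 3.2. Communication efficiency analysis

The first lemma supplies the dominating function.

**Lemma 1.** *Under Assumption 1, there is a measurable $g$ such that $e^{W_t}\le g$ for all $t\in[0,1]$ and $\int Vg<\infty$.*

Since $q_s$ is a weighted geometric mean of $e^{W_t}$ and $e^{W_{t'}}$, the same $g$ dominates every secant. This controls the secant barrier (3). It also controls the rejection rate, because of the exact identity

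$$
r(t,t')=\frac12\int_0^1\!\!\iint |A_{t,t'}(x,y)|\,\frac{q_s(x)\,q_{1-s}(y)}{z_0z_1}\,\mathrm dx\,\mathrm dy\,\mathrm ds, \tag{6}
$$

proved in Appendix B. When $[t,t']$ shrinks to a point $u$, the fractions in (3) and (6) both tend to $\pi_u(x)\pi_u(y)$. This gives the second lemma.

**Lemma 2.** *Under Assumption 1, there is a constant $C<\infty$ such that both $F=r(\cdot,\cdot)$ and $F=\Lambda(\cdot,\cdot)$ satisfy:*

*(a) $0\le F(t,t')\le C(t'-t)$ for all $t<t'$;*

*(b) for each regular $u$, $F(t,t')/(t'-t)\to\lambda(u)$ as $t'-t\downarrow0$ with $t\le u\le t'$.*

Summing over the schedule yields the theorem of Syed et al. (2021).

**Theorem 1.** *Suppose Assumption 1 holds. Then $\Lambda=\int_0^1\lambda(t)\,\mathrm dt$ is finite,*

$$
\lim_{\delta\to0}\ \sup_{\mathcal T_N:\|\mathcal T_N\|\le\delta}\big|(2+2\Lambda(\mathcal T_N))^{-1}-\tau(\mathcal T_N)\big|=0, \tag{7}
$$

$$
\lim_{\delta\to0}\ \sup_{\mathcal T_N:\|\mathcal T_N\|\le\delta}\big|\Lambda(\mathcal T_N)-\Lambda\big|=0, \tag{8}
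$$

*and at every regular $t$, that is, wherever (5) is defined,*

$$
\lambda(t)=\lim_{\Delta t\to0}\frac{r(t+\Delta t,t)}{|\Delta t|}. \tag{9}
$$

At a corner of a piecewise smooth path, (5) and (9) must be read one-sidedly, here as in the original statement. The proof of Lemma 2(b), with $t=u$ or $t'=u$, gives these one-sided versions without change. The schedules in (7) and (8) need not contain the corners.

### 3.3. Accuracy of the secant approximation

The original proof also yields a cubic bound on the difference between $r(t,t')$ and $\Lambda(t,t')$ (Syed et al., 2021, Lemma 1). Our proof of Theorem 1 does not use this bound. It can nevertheless be recovered by subtracting (6) from (3), again with only a second moment.

**Proposition 1.** *Under Assumption 1, there is a constant $C'<\infty$ such that $|r(t,t')-\Lambda(t,t')|\le C'|t-t'|^3$ for all $t,t'\in[0,1]$.*

## 4. Discussion

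The communication barrier theorem is a first-order statement, and first-order information about the path is enough to prove it. In the original argument, the exponential moment controls the tails of the secant distributions. Lemma 1 shows that the bound on the first derivative already provides this control. The theorem therefore extends to paths that are only Lipschitz in $t$, and to curved paths with heavy-tailed references that (4) excludes. A natural next question is whether a similar envelope simplifies the analysis of the more general swaps of Zhang et al. (2025).

## A. Proof of Lemma 1

Since $V\ge1$, we have $\mathbb E_{\pi_t}[V]\le M$. Jensen's inequality gives

$$
\frac{Z_{t'}}{Z_t}=\mathbb E_{\pi_t}\big[e^{W_{t'}-W_t}\big]\ge e^{-M|t-t'|}. \tag{10}
$$

Taking $t'=0$ shows that $Z_t\le e^MZ_0$ for all $t$.

For fixed $x$, the function $u\mapsto e^{W_u(x)}$ is Lipschitz, with derivative at most $V(x)e^{W_u(x)}$ almost everywhere. By the fundamental theorem of calculus,

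$$
e^{W_t}\le g:=e^{W_0}+V\int_0^1e^{W_u}\,\mathrm du.
$$

By Tonelli's theorem,

$$
\int Vg=Z_0\,\mathbb E_{\pi_0}[V]+\int_0^1Z_u\,\mathbb E_{\pi_u}[V^2]\,\mathrm du\le MZ_0(1+e^M)<\infty.\qquad\blacksquare
$$

## B. Proof of Lemma 2

We first verify (6). Write $A=A_{t,t'}(x,y)$ and $p=\pi_t(x)\pi_{t'}(y)$. Both $p$ and $pe^A=\pi_{t'}(x)\pi_t(y)$ integrate to one. Applying $\min\{a,b\}=\frac12(a+b-|a-b|)$ in (1) gives

$$
r(t,t')=\frac12\iint|pe^A-p|.
$$

In particular, $r$ is symmetric. Identity (6) now follows from

$$
|e^A-1|=|A|\int_0^1e^{sA}\,\mathrm ds,\qquad pe^{sA}=\frac{q_s(x)\,q_{1-s}(y)}{z_0z_1}.
$$

(a) For all $s,t,t'$ we have $e^{W_0-V}\le q_s\le g$. Hence $z_s\ge c:=\int e^{W_0-V}>0$. Also $|A|\le(t'-t)(V(x)+V(y))$. After division by $t'-t$, the integrands of both (3) and (6) are therefore at most

$$
c^{-2}\,\big(V(x)+V(y)\big)\,g(x)\,g(y). \tag{11}
$$

This function is integrable by Lemma 1, so (a) holds with $C=c^{-2}\big(\int Vg\big)\big(\int g\big)$.

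(b) Let $t'-t\downarrow0$ with $t\le u\le t'$. For each $s$, we have $q_s\to e^{W_u}$ pointwise. Since $q_s\le g$, dominated convergence gives $z_s\to Z_u$.

A difference quotient over $[t,t']$ is a convex combination of the one-sided difference quotients at $u$. Thus $A/(t'-t)\to\dot W_u(x)-\dot W_u(y)$ for almost every $(x,y)$. After division by $t'-t$, the integrands of both (3) and (6) therefore converge almost everywhere to

$$
|\dot W_u(x)-\dot W_u(y)|\,\pi_u(x)\,\pi_u(y).
$$

Dominated convergence with the bound (11) gives the limit $\lambda(u)$. $\blacksquare$

## C. Proof of Theorem 1

Equation (9) follows from Lemma 2(b) and the symmetry of $r$.

For (7) and (8), it suffices to prove convergence along an arbitrary sequence of schedules whose mesh tends to zero. Repeated schedule points contribute nothing and may be dropped. For either choice of $F$ in Lemma 2, define the step function

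$$
f(u)=\frac{F(t_n,t_{n+1})}{t_{n+1}-t_n},\qquad u\in[t_n,t_{n+1}).
$$

By Lemma 2, $0\le f\le C$, and $f\to\lambda$ almost everywhere along the sequence. Bounded convergence gives

$$
\sum_{n=0}^{N-1}F(t_n,t_{n+1})=\int_0^1f(u)\,\mathrm du\longrightarrow\Lambda\le C.
$$

Taking $F$ to be the secant barrier proves (8).

Taking $F=r$ and writing $r_n=r(t_n,t_{n+1})$, we obtain $\sum_nr_n\to\Lambda$. Once $C\|\mathcal T_N\|<1$, Lemma 2(a) gives

$$
\sum_nr_n\le\sum_n\frac{r_n}{1-r_n}\le\frac{\sum_nr_n}{1-C\|\mathcal T_N\|}.
$$

Hence $\tau(\mathcal T_N)\to(2+2\Lambda)^{-1}$. Together with (8), this proves (7). $\blacksquare$

## D. Proof of Proposition 1

Replacing $W_t$ by $\log\pi_t$ changes neither $r(t,t')$ nor $\Lambda(t,t')$. By (10), Assumption 1 still holds, with $V+M$ in place of $V$. We may therefore assume $Z_t=1$ for all $t$, and let $V,M,C$ refer to this normalized path.

By symmetry, assume $h=t'-t>0$. Put $\rho=\pi_t+\pi_{t'}$. Then

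$$
\int V\rho\le\int V^2\rho\le2M,\qquad |\partial_s^kq_s|=|W_{t'}-W_t|^kq_s\le(hV)^k\rho\quad(k=0,1,2).
$$

Let $L$ be the right side of (3) with the denominator $z_s^2$ removed.

Since $z_0=z_1=1$ and $0\le\partial_s^2z_s\le2Mh^2$, we have $0\le1-z_s\le Mh^2/4$. Lemma 2(a) then gives

$$
0\le\Lambda(t,t')-L\le\sup_s(1-z_s^2)\,\Lambda(t,t')\le\tfrac12MCh^3.
$$

Next, subtract (6) from $L$ and average the integrand over $s\leftrightarrow1-s$:

$$
L-r(t,t')=\frac14\int_0^1\!\!\iint|A_{t,t'}(x,y)|\,(q_s-q_{1-s})(x)\,(q_s-q_{1-s})(y)\,\mathrm dx\,\mathrm dy\,\mathrm ds.
$$

Using $|q_s-q_{1-s}|\le hV\rho$ and $|A_{t,t'}(x,y)|\le h(V(x)+V(y))$, we obtain

$$
|L-r(t,t')|\le\frac{h^3}{2}\Big(\int V^2\rho\Big)\Big(\int V\rho\Big)\le2M^2h^3.
$$

The proposition follows with $C'=2M^2+MC/2$. $\blacksquare$
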